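# A Sard Theorem for Rigid Points of Order Less than Five in Non-linear Programming with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point is rigid for the constraints $H(x)=y$, $G(x)\le z$ if it is isolated in the admissible set. It is rigid of order $\kappa$ if the violation of the constraints grows at least like the $\kappa$-th power of the distance from it. We ask how many right-hand sides $(y,z)$ can admit such a point, for finitely many constraints on a separable Banach space whose dimension exceeds the number of equalities. If $2\le\kappa<5$ and the constraints are of class $C^{\lceil\kappa\rceil}$, these right-hand sides lie on countably many Lipschitz hypersurfaces. For $\kappa=5$ this fails, even for polynomial constraints on a Hilbert space. For smooth systems with exactly one equality and at least one inequality we find the supremum of the Hausdorff dimension of the set of these right-hand sides, for every $\kappa\ge2$. It jumps at each odd integer $\kappa\ge5$.

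**Key words:** nonlinear programming, abnormal extremum, rigidity, Sard theorem, Hausdorff dimension

## 1 Introduction

An isolated point of the admissible set of an optimization problem is a local minimizer for every objective function. Such points are called rigid. When there are more unknowns than equations, they can occur only where the constraints are degenerate, so their study belongs to the theory of abnormal extrema.

A.A.Agrachev and A.V.Sarychev [1, 2] derived rigidity from abnormal second-order conditions, for equality constraints in a Banach space and for sub-Riemannian geodesics. A.V.Sarychev and T.V.Tchemisova [14] treated mixed constraints in $\mathbb R^n$. Their proof gives more than isolatedness: near the extremal point the violation of the constraints is bounded below by a multiple of the squared distance.

These results concern one fixed problem. It is natural to ask how often the phenomenon occurs when the right-hand sides of the constraints vary.

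In $\mathbb R^n$ the theorem of A.Sard [13] shows that for almost all right-hand sides there are no degenerate admissible points; see [15] and, for definable data, [5]. For general data this requires a number of derivatives which grows with $n$, as has been known since H.Whitney's example [16]. In infinite dimension, where the variational problems of [1, 2] are posed, no smoothness suffices. I.Kupka [9] constructed a smooth function on a Hilbert space whose critical values fill an interval, and such a function can be a cubic polynomial (see [4, 10]). The known positive results impose further structure, such as a Fredholm second derivative [11] or fast approximation by finite-dimensional maps [10].

In the present paper we show that an estimate of the kind obtained in [14] can replace these assumptions, provided that only rigid points are counted. Suppose there are $m$ constraints, and call a point rigid of order $\kappa$ if the estimate holds with exponent $\kappa$ in place of $2$. The main result (Theorem 1) states that for $2\le\kappa<5$ and $C^{\lceil\kappa\rceil}$ constraints on a separable Banach space, the corresponding right-hand sides lie on countably many Lipschitz hypersurfaces of $\mathbb R^m$.

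The bound $5$ is exact in Hilbert space whenever $m\ge2$ and at least one constraint is an equality: at order $5$ the Hausdorff dimension can be arbitrarily close to $m-4/5$. For smooth systems with exactly one equality we determine the best bound on the dimension for all higher orders as well (Theorems 2 and 3).

## 2 Rigid Right-Hand Sides for the NLP Problem with Mixed Constraints: Orders Less than Five

Consider the family of problems
$$f(x)\to\min,\qquad H(x)=y,\qquad G(x)\le z. \tag{1}$$
Here $x$ belongs to a real separable Banach space $X$, $H:X\to\mathbb R^s$ and $G=(g_1,\dots,g_t):X\to\mathbb R^t$. We always assume that
$$\dim X>s,\qquad m=s+t\ge1 .$$
The dimension of $X$ may be finite or infinite, and derivatives are understood in the sense of Fréchet.

Put $F=(H,G)$ and $w=(y,z)$. Denote by $S_w$ the admissible set of (1), and measure the violation of the constraints by
$$\nu_w(x)=\max\{|H(x)-y|,\ g_1(x)-z_1,\dots,g_t(x)-z_t\}.$$
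The norm $|\cdot|$ is Euclidean, and the first term is $0$ if $s=0$.

A point $\hat x\in S_w$ is *rigid* if it is isolated in $S_w$. It is *rigid of order* $\kappa$ if for some $\sigma>0$
$$\nu_w(x)\ge\sigma\|x-\hat x\|^\kappa\quad\text{for all } x \text{ near }\hat x. \tag{2}$$
Let $R_\kappa\subset\mathbb R^m$ be the set of those $w$ for which $S_w$ has a rigid point of order $\kappa$. This set increases with $\kappa$.

We call a subset of $\mathbb R^m$ *thin* if it can be covered by countably many graphs of Lipschitz functions defined on hyperplanes. For $m=1$ this means that it is countable. A thin set has Hausdorff dimension at most $m-1$.

**Theorem 1 (Sard theorem for rigid points).** *Let $2\le\kappa<5$ and let $F$ be of class $C^r$, where $r=\lceil\kappa\rceil$. Then the set $R_\kappa$ is thin. In particular it has Lebesgue measure zero.*

**Remark.** Neither the smoothness required nor the bound on $\kappa$ depends on $X$. The abnormal sufficient conditions of [14] imply (2) with $\kappa=2$. Hence for $C^2$ constraints they can be satisfied only for a thin set of right-hand sides.

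The proof separates two situations. If the Hessian of every multiplier has infinite rank, we use a scaling argument from the theory of 2-regular maps of E.R.Avakov [3]. If some Hessian has finite rank, a cancellation occurs up to the fifth order (Lemma 2). This is the main new step.

**Proof.** Denote by $P$ the set of points $\hat x$ which are rigid in $S_{F(\hat x)}$, and by $P_\kappa$ the subset of those which are rigid of order $\kappa$. All inequalities are active at these points.

Deleting the inequalities which are passive at a rigid point does not affect (2). Therefore $R_\kappa$ is covered by finitely many sets, each of which is the product of a Euclidean space with the set $F(P_\kappa)$ of a subsystem. The empty subsystem has no rigid points. It thus suffices to prove that $F(P_\kappa)$ is thin.

Every $\hat x\in P$ is a critical point of $F$. Indeed, if $F'(\hat x)$ were surjective, then $S_{F(\hat x)}$ would be locally diffeomorphic to $\operatorname{Ker}F'(\hat x)\times(-\infty,0]^t$, which has positive dimension $\dim X-s$.

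Fix a countable base of open sets in $X$. Then $P$ is the union, over the basic sets $U$, of
$$P^U=\{x\in U:\ S_{F(x)}\cap U=\{x\}\}.$$
We shall use the following form of a classical criterion (compare [12, Ch. IX]).

**Proposition 1.** *Let $A\subset X$. Suppose that for each $\hat x\in A$ there are a neighborhood $V$ and a nonempty open cone $\mathcal C\subset\mathbb R^m\setminus\{0\}$ such that $F(x)-F(\hat x)\notin\mathcal C$ for all $x\in A\cap V$. Then $F(A)$ is thin.*

**Proof of Proposition 1.** We may take $V$ basic and $\mathcal C=\{w:\langle w,e\rangle>\gamma|w|\}$, with $\gamma\in(0,1)$ rational and $e$ in a countable dense set of unit vectors. Split $A$ into countably many parts according to $(V,e,\gamma)$. Any two points $w,w'$ in the image of one part satisfy $|\langle w'-w,e\rangle|\le\gamma|w'-w|$. This image is therefore the graph of a Lipschitz function on a subset of $e^\perp$, and such a function extends to $e^\perp$. □

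Two cases follow at once, for merely continuous $F$ and without (2). If $s=0$, take $A=P$ and let $\mathcal C$ be the open negative orthant. If $s=1$ and $t=0$, punctured balls of $X$ are connected, so every rigid point is a strict local extremum of $H$. Thus
$$F(P)\text{ is thin whenever } s=0 \text{ or } m=1. \tag{3}$$

For the general case we introduce coordinates near a point $\hat x$ at which $F'$ has corank $k\ge1$. Put
$$N=\operatorname{Ker}F'(\hat x),\qquad I=\operatorname{Im}F'(\hat x),\qquad E=I^\perp .$$
Let $u$ be the orthogonal projection of $F(x)-F(\hat x)$ onto $I$, and let $\xi$ be the image of $x-\hat x$ under a bounded projection onto $N$. By the inverse function theorem $(u,\xi)$ are local coordinates, as smooth as $F$. In these coordinates
$$F=F(\hat x)+u+\varphi(u,\xi),\qquad \varphi(u,\xi)\in E,\quad\varphi(0)=0,\quad\varphi'(0)=0 .$$

A point $x=(u,\xi)$ has corank $k$ if and only if $\varphi_\xi(u,\xi)=0$. At such a point the kernel of $F'$ is $\{0\}\times N$, its cokernel is identified with $E$, and the intrinsic Hessian
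$$B_x:\operatorname{Ker}F'(x)\times\operatorname{Ker}F'(x)\to\mathbb R^m/\operatorname{Im}F'(x)$$
is represented by $\varphi_{\xi\xi}(u,\xi)$. We write
$$B=B_{\hat x},\quad \psi=\varphi(0,\cdot),\quad a=\|\xi\|,\quad\varepsilon=|u|+a,\quad\rho=|F(x)-F(\hat x)|.$$
Then $|u|\le\rho$, and $\varepsilon$ is comparable with $\|x-\hat x\|$. The symbols $O$ and $o$ refer to $x\to\hat x$, with $\hat x$ fixed. For all $(u,\xi)$ near $0$
$$\varphi(u,\xi)=\psi(\xi)+O(\varepsilon|u|), \tag{4}$$
and at the points of corank $k$
$$\psi'(\xi)=O(|u|). \tag{5}$$
If $F\in C^3$, then (5) gives, with the notation $B\xi=B(\xi,\cdot)$,
$$B\xi=O(|u|+a^2). \tag{6}$$

The *rank* of a scalar symmetric bilinear form is the codimension of its kernel. Let $\Lambda_x$ be the linear space of those covectors $\lambda$ on the cokernel for which $\lambda B_x$ has finite rank. The *type* of a critical point $x$ is the triple
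$$k=\operatorname{corank}F'(x),\qquad j=\dim\Lambda_x,\qquad n=\max_{\lambda\in\Lambda_x}\operatorname{rank}\lambda B_x .$$
These numbers are finite and independent of coordinates, so there are countably many types.

**Lemma 1.** *Let $F\in C^2$. The points of $P$ with $j=0$ have a thin image under $F$.*

**Proof of Lemma 1.** Let $\hat x\in P^U$ have $j=0$. Choose $v\in N$ for which the map $Bv:N\to E$ has maximal rank. A standard argument (compare [7]) shows that it is surjective.

Indeed, let $\eta\in\operatorname{Ker}Bv$ and $v'\in N$. Then $B(v',\eta)\in\operatorname{Im}Bv$, since otherwise $B(v+\tau v')$ would have larger rank for small $\tau\ne0$. Hence, if $\lambda$ annihilates $\operatorname{Im}Bv$, the kernel of $\lambda B$ contains $\operatorname{Ker}Bv$. So $\lambda B$ has finite rank, and $\lambda=0$.

Choose a subspace $Y\subset N$ which $Bv$ maps isomorphically onto $E$. For $(u,\eta)\in I\times Y$ put
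$$\Phi_\tau(u,\eta)=\tau^{-2}\big(F(\tau^2u,\tau(v+\eta))-F(\hat x)\big).$$
As $\tau\to0$ these maps converge, in $C^1$ on bounded sets, to
$$\Phi_0(u,\eta)=u+\tfrac12B(v+\eta,v+\eta).$$
The derivative $\Phi_0'(0)$ is invertible. By the inverse function theorem there is an open ball $W\subset\mathbb R^m$ with the following property. For all small $\tau>0$, each point of $W$ is attained by $\Phi_\tau$ at a point of the unit ball where $\Phi_\tau'$ is invertible. We shrink $W$ so that $0\notin\overline W$.

Let $\mathcal C$ be the cone generated by $W$. For every sufficiently small $w\in\mathcal C$, the value $F(\hat x)+w$ is then attained at a regular point $x^*\in U$ of $F$. This value cannot equal $F(x)$ with $x\in P^U$: that would force $x=x^*$, whereas $x$ is critical. Proposition 1 now applies to the points of $P^U$ with $j=0$. □

**Lemma 2.** *Under the assumptions of the Theorem, let $\hat x\in P_\kappa$ have type $(k,j,n)$ with $j\ge1$. There is $\lambda\in E\setminus\{0\}$ such that*
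$$\langle\lambda,F(x)-F(\hat x)\rangle=o(\rho) \tag{7}$$
*as $x\to\hat x$ through critical points of the same type.*

**Proof of Lemma 2.** Choose a nonzero $\lambda\in\Lambda_{\hat x}\subset E$ with $\operatorname{rank}\lambda B=n$. The left-hand side of (7) is $\lambda\varphi$, where $\varphi=\varphi(u,\xi)$. Since $\rho\ge\nu_{F(\hat x)}(x)$, estimate (2) gives
$$a^\kappa=O(\rho),\qquad a^5=o(\rho). \tag{8}$$

If $\kappa=2$, Taylor's formula gives $\psi(\xi)=\frac12\psi'(\xi)\xi+o(a^2)$. Then $\varphi=o(\rho)$ by (4), (5) and (8). From now on we assume $r\ge3$ and put $\tilde B=B_x$, so that
$$\tilde B=\psi''(\xi)+O(|u|)=B+O(\varepsilon).$$

*a) Expansion along the chord.* Let $\psi_2+\psi_3+\psi_4$ be the Taylor polynomial of $\psi$ at $0$, split into homogeneous terms; we put $\psi_4=0$ if $r=3$. The $i$-th derivative of the remainder is $o(a^{\kappa-i})$ for $i=0,1,2$. Evaluating all terms at $\xi$ and using (4), (5), (8), we get
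$$\begin{aligned}
\psi_2+\psi_3+\psi_4&=\varphi+o(\rho),\\
2\psi_2+3\psi_3+4\psi_4&=o(\rho),\\
2\psi_2+6\psi_3+12\psi_4&=\tilde B(\xi,\xi)+o(\rho).
\end{aligned}$$
Since $B(\xi,\xi)=2\psi_2$, it follows that
$$B(\xi,\xi)=6\varphi+2\psi_4+o(\rho),\qquad \tilde B(\xi,\xi)=-6\varphi+2\psi_4+o(\rho).$$
Consequently
$$12\varphi=B(\xi,\xi)-\tilde B(\xi,\xi)+o(\rho),\qquad\tilde B(\xi,\xi)=O(\rho+a^4). \tag{9}$$
The same expansion gives $B\xi+\psi''(\xi)\xi-2\psi'(\xi)=\psi_4'(\xi)+o(a^{\kappa-1})$. Together with (5) and (6) this yields
$$B\xi,\ \tilde B\xi=O(|u|+a^2),\qquad B\xi+\tilde B\xi=O(|u|+a^3+a^{\kappa-1}). \tag{10}$$

*b) Choice of a multiplier at $x$.* For a bounded symmetric bilinear form $b$ on $N$, let $d(b)$ be its distance from the forms of rank at most $2n$. The function $d$ is continuous and positively homogeneous. It is positive on forms of infinite rank, because such a form has a nonzero minor of order $2n+1$. By compactness of the unit sphere of $E$ there is $c>0$ such that
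$$d(\mu B)\ge c|\mu|\quad\text{for all }\mu\in E\text{ orthogonal to }\Lambda_{\hat x}.$$

Write $\tilde\lambda\in\Lambda_x$ as $\lambda_0+\mu$, with $\lambda_0\in\Lambda_{\hat x}$ and $\mu\perp\Lambda_{\hat x}$. Then
$$\mu B=(\tilde\lambda\tilde B-\lambda_0B)+\tilde\lambda(B-\tilde B).$$
The first term on the right has rank at most $2n$, so $|\mu|=O(\varepsilon)|\tilde\lambda|$. For small $\varepsilon$ the orthogonal projection $\Lambda_x\to\Lambda_{\hat x}$ is therefore injective. It is bijective, because both spaces have dimension $j$. Hence there is $\tilde\lambda\in\Lambda_x$ with $\tilde\lambda-\lambda=O(\varepsilon)$.

*c) Comparison of the two Hessians.* Put $b=\lambda B$ and $\tilde b=\tilde\lambda\tilde B$. We claim that
$$b(\xi,\xi)-\tilde b(\xi,\xi)=o(\rho). \tag{11}$$
If $n=0$, both forms vanish. Otherwise let $e_1,\dots,e_n$ span a complement of $\operatorname{Ker}b$. Let $M$ and $\tilde M$ be the Gram matrices of $b$ and $\tilde b$ on these vectors. The matrix $M$ is invertible, and so is $\tilde M=M+O(\varepsilon)$. As $\operatorname{rank}\tilde b\le n$, the same vectors span a complement of $\operatorname{Ker}\tilde b$.

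With $\beta_i=b(\xi,e_i)$ and $\tilde\beta_i=\tilde b(\xi,e_i)$ we therefore have
$$b(\xi,\xi)=\beta^TM^{-1}\beta,\qquad\tilde b(\xi,\xi)=\tilde\beta^T\tilde M^{-1}\tilde\beta .$$
By (10) and the estimate for $\tilde\lambda-\lambda$,
$$\beta,\ \tilde\beta=O(|u|+a^2),\qquad\beta+\tilde\beta=O(|u|+a^3+a^{\kappa-1}).$$
The left-hand side of (11) thus equals
$$(\beta+\tilde\beta)^TM^{-1}(\beta-\tilde\beta)+\tilde\beta^T(M^{-1}-\tilde M^{-1})\tilde\beta=o(|u|)+O(a^5+a^{\kappa+1}),$$
which is $o(\rho)$ by (8).

Finally, (9) and (11) give
$$12\lambda\varphi=b(\xi,\xi)-\tilde b(\xi,\xi)+(\tilde\lambda-\lambda)\tilde B(\xi,\xi)+o(\rho)=O\big(\varepsilon(\rho+a^4)\big)+o(\rho).$$
Since $\varepsilon a^4=|u|a^4+a^5=o(\rho)$, this proves (7). □

We return to the Theorem. Lemma 1 disposes of the points with $j=0$. For each type with $j\ge1$, Lemma 2 shows that the points of $P_\kappa$ of this type satisfy the hypothesis of Proposition 1, with $\mathcal C=\{w:\langle\lambda,w\rangle>\frac12|\lambda||w|\}$. Hence $F(P_\kappa)$ is thin. □

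## 3 Rigid Points of Higher Order: Upper Estimate for One Equality Constraint

For $\kappa\ge5$ define an integer $D\ge3$ and a number $\kappa_*$ by
$$2D-1\le\kappa<2D+1,\qquad\kappa_*=\min\{\kappa,2D\}. \tag{12}$$

**Theorem 2 (Upper estimate of the dimension).** *Let $s=1$, $t\ge1$, $\kappa\ge5$, and let $F$ be of class $C^{2D+1}$. Then*
$$\dim_HR_\kappa\le m-\frac4{\kappa_*}.$$

**Proof.** We write $h$ for $H$. As in Section 2, it suffices to estimate $\dim_HF(P_\kappa)$. Indeed, multiplying a set by $\mathbb R^l$ adds $l$ to its dimension, and the subsystem without inequalities is covered by (3). We shall prove the two bounds $m-4/\kappa$ and $m-2/D$.

Introduce the closed cone
$$\Gamma=\{w=(y,z):\ z_i\le-\tfrac12|w|_\infty,\ i=1,\dots,t\}.$$
The next Proposition reduces both bounds to a one-sided Hölder condition.

**Proposition 2.** *Let $K\subset\mathbb R^m$ be bounded, $0<\alpha\le1$, $e\in\{1,-1\}$ and $L>0$. Suppose that for all $w,w'\in K$*
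$$w'-w\in\Gamma,\quad e(y'-y)\ge0\quad\Longrightarrow\quad|w'-w|_\infty\le L|y'-y|^\alpha .$$
*Then $\dim_HK\le m-\alpha$.*

**Proof of Proposition 2.** We may assume $e=1$. Use the coordinates $y$, $\zeta=(z_i-z_t)_{i<t}$ and $z_t$.

Let $w,w'\in K$ with $y'\ge y$, and put $d=z_t-z_t'$. If $d>2(y'-y)+3|\zeta'-\zeta|_\infty$, then all the differences $z_i'-z_i$ lie in $[-4d/3,-2d/3]$. So $w'-w\in\Gamma$ and $d\le L(y'-y)^\alpha$. Since $K$ is bounded, in all cases
$$z_t-z_t'\le C\big((y'-y)^\alpha+|\zeta'-\zeta|_\infty\big)\qquad\text{for } y'\ge y. \tag{13}$$

Consider the part of $K$ on which $\zeta$ belongs to a given cube of side $\delta<1$. Let $l_1<\dots<l_p$ be the integers $l$ for which this part meets the slab $l\delta\le y<(l+1)\delta$. Let $Z_i^+$ and $Z_i^-$ be the supremum and the infimum of $z_t$ on its intersection with the $i$-th of these slabs. By (13),
$$Z_i^+-Z_{i+1}^-\le C'(l_{i+1}-l_i)\delta^\alpha .$$
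As $l_p-l_1=O(1/\delta)$, we obtain
$$\sum_{i=1}^p(Z_i^+-Z_i^-)=Z_p^+-Z_1^-+\sum_{i=1}^{p-1}(Z_i^+-Z_{i+1}^-)=O(\delta^{\alpha-1}).$$
The part is thus covered by $O(\delta^{\alpha-2})$ cubes of side $\delta$. There are $O(\delta^{1-t})$ parts, so $K$ is covered by $O(\delta^{\alpha-m})$ such cubes. □

We keep the coordinates and the notation of Section 2.

**Lemma 3.** *Let $\hat x\in P$ have corank $k$. There are a sign $e$, a constant $M$ and a neighborhood $V$ of $\hat x$ such that every $x\in V$ of corank $k$ with*
$$F(x)-F(\hat x)\in\Gamma,\qquad e\,(h(x)-h(\hat x))\ge0 \tag{14}$$
*satisfies $\rho\le Ma^4$.*

**Proof of Lemma 3.** We may assume $F(\hat x)=0$. Let $U$ be a product of coordinate balls centered at $\hat x$ which contains no other point of $S_0$. Put
$$\Omega=\{(y,z): z_1,\dots,z_t<0\},\qquad U^-=U\cap F^{-1}(\Omega).$$
The function $h$ has no zeros in $U^-$, so its sign is constant on each connected subset of $U^-$.

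Let $Q(u,\xi)=u+\frac12B(\xi,\xi)$ and $\mathcal O=Q^{-1}(\Omega)$. As $\tau\to0$, the maps $\tau^{-2}F(\tau^2u,\tau\xi)$ converge to $Q$ uniformly on bounded sets. This has the following consequence.

(∗) If $Z\subset\mathcal O$ is compact and connected, then for some $\tau_0>0$ the function $h$ has the same nonzero sign at all points $(\tau^2u,\tau\xi)$ with $(u,\xi)\in Z$ and $0<\tau\le\tau_0$.

If $\mathcal O\ne\emptyset$, fix $(u_0,\xi_0)\in\mathcal O$ and let $-e$ be the sign of $h(\tau^2u_0,\tau\xi_0)$ for small $\tau>0$. Otherwise choose $e$ arbitrarily.

Let $x=(u,\xi)\in V$ have corank $k$, and suppose that $F(x)\in\Gamma$ and $\rho>Ma^4$. We shall show that $eh(x)<0$, provided $M$ is large and $V$ is small. Put
$$\eta=a^4+\varepsilon|u|\le(M^{-1}+\varepsilon)\rho .$$
By (4) and (5),
$$\psi_2(\xi)+\psi_3(\xi)=\varphi(u,\xi)+O(\eta),\qquad 2\psi_2(\xi)+3\psi_3(\xi)=O(\eta).$$
Hence $\psi_2(\xi)=3\varphi(u,\xi)+O(\eta)$ and $\psi_3(\xi)=-2\varphi(u,\xi)+O(\eta)$.

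Let $p(\tau)=3\tau^2-2\tau^3$, so that $\tau^2\le p(\tau)\le3\tau^2$ on $[0,1]$. Consider the path $x(\tau)=(p(\tau)u,\tau\xi)$. By (4) and Taylor's formula, uniformly in $\tau\in[0,1]$,
$$F(x(\tau))=p(\tau)\big(F(x)+O(\eta)\big),\qquad Q(3u,\xi)=3F(x)+O(\eta).$$
All $z$-components of $F(x)$ are at most $-\rho/(2\sqrt m)$. Therefore $x(\tau)\in U^-$ for $0<\tau\le1$, and $(3u,\xi)\in\mathcal O$. In particular $\mathcal O\neq\emptyset$.

Next join $(3u,\xi)$ to $(\rho u_0,\sqrt\rho\,\xi_0)$ by the path
$$\big(3(1-\theta)u+\theta\rho u_0,\ \sqrt{1-\theta}\,\xi+\sqrt{\theta\rho}\,\xi_0\big),\qquad0\le\theta\le1 .$$
Along it $Q$ takes the values
$$(1-\theta)Q(3u,\xi)+\theta\rho\,Q(u_0,\xi_0)+\sqrt{\theta(1-\theta)\rho}\;B(\xi,\xi_0).$$
The sum of the first two terms has $z$-components at most $-c\rho$, with $c>0$ independent of $x$ and $\theta$. By (6) the last term is $O\big(\rho(\sqrt\rho+M^{-1/2})\big)$. So this path lies in $\mathcal O$.

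Let $Z$ be the union of this path with the short segment $\{((3-2\tau)u,\xi):0\le\tau\le\tau_1\}\subset\mathcal O$. By (∗), the sign of $h(x(\tau))$ is $-e$ for small $\tau>0$. Since $x(\tau)\in U^-$ for $0<\tau\le1$, the same holds at $x(1)=x$. □

Let $\hat x\in P_\kappa$ and let $x$ be as in Lemma 3. The first condition in (14) gives $G(x)\le G(\hat x)$. After shrinking $V$, estimate (2) therefore becomes
$$|h(x)-h(\hat x)|\ge\sigma\|x-\hat x\|^\kappa. \tag{15}$$
Hence $\rho\le L|h(x)-h(\hat x)|^{4/\kappa}$ for some integer $L$. Take $V$ basic, with $F(V)$ bounded, and split $P_\kappa$ according to $(k,e,L,V)$. Proposition 2 applies to the image of each part. This gives the first bound,
$$\dim_HF(P_\kappa)\le m-4/\kappa.$$

For the second bound, call $\hat x$ *flat* if the derivatives of $h(\gamma(\tau))$ of orders $1,\dots,D$ vanish at $\tau=0$ for every $C^{2D+1}$ curve $\gamma$ with $\gamma(0)=\hat x$ and $\gamma'(0)\in\operatorname{Ker}F'(\hat x)$.

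**Lemma 4.** *The flat points of $P_\kappa$ have a thin image. The image of the remaining points of $P_\kappa$ has dimension at most $m-2/D$.*

**Proof of Lemma 4.** *a)* Let $\hat x\in P_\kappa$ be flat. Suppose that a flat point $x=(u,\xi)\ne\hat x$ of the same corank is close to $\hat x$ and satisfies (14). By (15) and Lemma 3 we have $0<\rho\le Ma^4$, so $a>0$ and $|u|\le Ma^4$. The curve
$$\gamma(\tau)=(p(\tau/a)u,\ \tau\xi/a),\qquad0\le\tau\le a,$$
therefore has all its derivatives bounded independently of $x$. It joins $\hat x$ to $x$ and is tangent to the kernel of $F'$ at both ends.

By flatness, $(h\circ\gamma)'$ has zeros of multiplicity at least $D$ at $0$ and at $a$. Its derivative of order $2D$ is bounded independently of $x$. The remainder formula of Hermite interpolation gives $(h\circ\gamma)'=O(a^{2D})$, and so
$$h(x)-h(\hat x)=O(a^{2D+1}).$$
Since $\kappa<2D+1$, this contradicts (15) when $x$ is close enough to $\hat x$. Proposition 1 thus applies to the flat points of each corank, with the cone $\operatorname{int}\Gamma\cap\{ey>0\}$.

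*b)* Let $\hat x\in P^U$ be a point which is not flat. There is a curve $\gamma$ with
$$h(\gamma(\tau))-h(\hat x)=c\tau^l+o(\tau^l),\qquad G(\gamma(\tau))-G(\hat x)=O(\tau^2),$$
where $c\ne0$ and $l\le D$. Let $x\in P^U$ be close to $\hat x$, and suppose that $\delta=h(x)-h(\hat x)$ satisfies $c\delta\ge0$. The curve then contains a point $x^*\in U$ with
$$h(x^*)=h(x),\qquad g_i(x^*)\le g_i(\hat x)+L|\delta|^{2/D}\quad(i=1,\dots,t),$$
where the integer $L$ does not depend on $x$.

If $F(\hat x)-F(x)\in\Gamma$, it follows that $|F(\hat x)-F(x)|_\infty\le2L|\delta|^{2/D}$. Otherwise we would have $g_i(x^*)<g_i(x)$ for all $i$, and $x^*$ would be a second point of $S_{F(x)}\cap U$.

Split the points which are not flat according to $U$, $L$, the sign of $c$, and a basic neighborhood with bounded image on which this conclusion holds. Proposition 2 applies to the image of each part, with $\alpha=2/D$ and $e=-\operatorname{sign}c$. □

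Lemma 4 gives $\dim_HF(P_\kappa)\le m-2/D$. Since $\max\{4/\kappa,2/D\}=4/\kappa_*$, the Theorem is proved. □

## 4 Polynomial Constraints in Hilbert Space: Exactness of the Estimates

**Theorem 3 (Exactness).** *Let $s\ge1$, $m=s+t\ge2$ and $\kappa\ge5$, and let $D$, $\kappa_*$ be given by (12). For every $\delta>0$ there are continuous polynomial maps $H:\ell^2\to\mathbb R^s$ and $G:\ell^2\to\mathbb R^t$, of degree at most $2D-1$, for which*
$$\dim_HR_\kappa\ge m-\frac4{\kappa_*}-\delta .$$
*In particular $R_5$ need not be thin.*

**Remark.** By (3), the cases $s=0$ and $m=1$ have to be excluded. For $s=1$ and $t\ge1$, Theorems 1–3 determine the supremum of $\dim_HR_\kappa$ over all $C^\infty$ constraints on separable Banach spaces:
$$\sup\dim_HR_\kappa=\begin{cases}m-1,&2\le\kappa<5,\\ m-4/\kappa,&2D-1\le\kappa\le2D,\quad D\ge3,\\ m-2/D,&2D\le\kappa<2D+1,\quad D\ge3.\end{cases}$$
For $s\ge2$ and $\kappa\ge5$ we obtain only the lower estimate. We do not know whether in that case $R_\kappa$ must have measure zero for $C^\infty$ constraints.

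Diagonal polynomials with a Cantor set of critical points come from Kupka's example and its polynomial versions [9, 4]. The additional task here is to make all these points rigid of the prescribed order. We estimate the dimension by means of random coefficients, in the spirit of [8].

**Proof.** Since $R_{\kappa_*}\subset R_\kappa$, we may assume that $\kappa=\kappa_*\in[2D-1,2D]$. We start with the case $s=t=1$.

Fix $d$ with $1<d<2-4/\kappa$. Choose $q>4$ with $q+\kappa(d-1)<\kappa$; in particular $q<\kappa$. Then choose $\theta\in(0,1)$ with
$$\theta^\kappa<\tfrac12<\theta^{\,q+\kappa(d-1)}. \tag{16}$$
Put $a_i=\theta^i$ for $i\ge1$, and
$$\omega_i(x)=x_i(x_i-a_i),\qquad\Pi(x)=\sum_i\omega_i(x)^2+\Big(\sum_i\omega_i(x)\Big)^2 .$$

As before, let $p(\tau)=3\tau^2-2\tau^3$. Let $\chi$ be the polynomial of degree $2D-1$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'$ proportional to $\tau^{D-1}(1-\tau)^{D-1}$. For numbers $\gamma_i\in[0,1/16]$, to be chosen later, define
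$$h(x)=\sum_ia_i^\kappa\,\chi(x_i/a_i),\qquad g(x)=\Pi(x)+\sum_i\gamma_ia_i^q\,p(x_i/a_i).$$
The two series displayed here involve only powers $x_i^l$ with $l\ge2$. Their coefficients are bounded, because $2D-1\le\kappa$ and $3\le q$. Hence $h$ and $g$ are continuous polynomials on $\ell^2$, of degrees $2D-1$ and $4$.

Let $T\subset\ell^2$ be the set of points $c=(\epsilon_ia_i)$ with $\epsilon_i\in\{0,1\}$. On $T$
$$h(c)=\sum_i\epsilon_ia_i^\kappa,\qquad g(c)=\sum_i\epsilon_i\gamma_ia_i^q .$$
For $c,\hat c\in T$ put $a=a_i$, where $i$ is the first index at which they differ; put $a=0$ if $c=\hat c$. Summing geometric series and using $\theta^\kappa<1/2$, we find positive constants $c_1$, $C_1$ such that
$$|h(c)-h(\hat c)|\ge c_1a^\kappa,\qquad|g(c)-g(\hat c)|\le C_1a^q,\qquad a\le\|c-\hat c\|\le C_1a. \tag{17}$$

**Lemma 5.** *Every $\hat c\in T$ is rigid of order $\kappa$ for the constraints $h(x)=h(\hat c)$, $g(x)\le g(\hat c)$.*

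**Proof of Lemma 5.** Given $x$, define $c\in T$ by taking for $c_i$ a point of $\{0,a_i\}$ nearest to $x_i$. Then $\|x-c\|\le\|x-\hat c\|$. So $a\to0$ and $\Pi=\Pi(x)\to0$ as $x\to\hat c$.

We first compare $x$ with $c$. For $\tau\le1/2$ we have
$$|p(\tau)|\le8\tau^2(1-\tau)^2,\qquad|\chi(\tau)|\le C|\tau|^D(1-\tau)^{D-1}.$$
In this range $|\tau|\le1-\tau$ and $1-\tau\ge1/2$. The product $|\tau|^D(1-\tau)^{D-1}$ is therefore bounded both by $|\tau(1-\tau)|^{D-1/2}$ and by $2|\tau(1-\tau)|^D$, and hence by $2|\tau(1-\tau)|^{\kappa/2}$. By symmetry, the same estimates in terms of $|\tau(1-\tau)|$ hold for $1-p$ and $1-\chi$ when $\tau\ge1/2$. Substituting $\tau=x_i/a_i$ and summing, we obtain
$$|h(x)-h(c)|\le C\sum_i|\omega_i|^{\kappa/2}\le C\,\Pi^{\kappa/4},\qquad g(x)-g(c)\ge\tfrac12\Pi. \tag{18}$$

Next, $(x_i-c_i)^2\le|\omega_i|$, and the negative part of $\omega_i$ satisfies
$$\omega_i^-\le\min\{a_i^2,\Pi^{1/2}\}\le a_i^{2-8/q}\,\Pi^{2/q}.$$
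Since $q>4$, it follows that for $\Pi\le1$
$$\|x-c\|^2\le\sum_i\omega_i+2\sum_i\omega_i^-\le C\,\Pi^{2/q}. \tag{19}$$

Suppose first that $\Pi\ge4C_1a^q$. By (17) and (19), $\|x-\hat c\|\le C\,\Pi^{1/q}$. By (17) and (18),
$$g(x)-g(\hat c)\ge\tfrac12\Pi-C_1a^q\ge\tfrac14\Pi\ge\sigma\|x-\hat c\|^q .$$
This implies (2) near $\hat c$, because $q<\kappa$.

Suppose now that $\Pi<4C_1a^q$. Then $\|x-\hat c\|\le Ca$ by (17) and (19). By (18),
$$|h(x)-h(c)|\le Ca^{\kappa q/4}=o(a^\kappa).$$
For $x$ near $\hat c$ we conclude from (17) that
$$|h(x)-h(\hat c)|\ge\tfrac12c_1a^\kappa\ge\sigma\|x-\hat c\|^\kappa .$$
Lemma 5 is proved. □

Thus $K=(h,g)(T)\subset R_\kappa$ for every choice of the $\gamma_i$. To estimate $\dim_HK$ we use the energy criterion [6, Theorem 4.13]: if a compact set carries a probability measure $\mu$ with
$$\iint|w-w'|^{-d}\,d\mu(w)\,d\mu(w')<\infty,$$
then its Hausdorff dimension is at least $d$.

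Let $\mu$ be the image under $(h,g)$ of the measure on $T$ for which the $\epsilon_i$ are independent and take each value with probability $1/2$. Choose the $\gamma_i$ independently and uniformly in $[0,1/16]$.

Two independent points $c,\hat c\in T$ first differ at the index $i$ with probability $2^{-i}$. For a fixed pair of this kind, the random variable $g(c)-g(\hat c)$ is the sum of $\pm\gamma_ia_i^q$ and an independent variable. Its density is therefore at most $16a_i^{-q}$. By (17), and since $d>1$, the expected value of the energy integral is at most
$$\sum_i2^{-i}\,16a_i^{-q}\int_{\mathbb R}\frac{dz}{(c_1^2a_i^{2\kappa}+z^2)^{d/2}}=C\sum_i\big(2\theta^{\,q+\kappa(d-1)}\big)^{-i}.$$
This is finite by (16). Hence $\dim_HK\ge d$ for almost every sequence $(\gamma_i)$. As $d$ can be taken arbitrarily close to $2-4/\kappa$, the case $s=t=1$ is settled.

In the general case we add a finite-dimensional variable $v$, which leaves the space isomorphic to $\ell^2$.

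If $t\ge1$, take $v\in\mathbb R^{s-1}$, $H=(h(x),v)$ and $G=(g(x),0,\dots,0)$. By Lemma 5, up to the order of coordinates, $R_\kappa$ contains $K\times\mathbb R^{s-1}\times(0,\infty)^{t-1}$.

If $t=0$, take $v\in\mathbb R^{s-2}$ and $H=(h(x),g(x),v)$. Replacing an inequality by an equality can only increase the violation, so $R_\kappa$ contains $K\times\mathbb R^{s-2}$.

In both cases $\dim_HR_\kappa\ge d+m-2$. □
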